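# Tracked Hard-Thresholding: Accelerated Sparse Optimization Down to the Exact Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard-thresholding methods compete with the best $k^*$-sparse model by keeping more than $k^*$ coordinates. Both the number they keep and the number of iterations they need grow with the restricted condition number $\kappa$. The compositional method of Wang, Liu and Gu for black-box sparse AUC maximization has an incidental feature: it takes its outer gradient at a moving average of its sparse iterates. Their analysis treats this lag as an error. We ask what the lag can be used for, and show that it yields both acceleration and sparser solutions. For every $K\ge\kappa k^*/(1-\delta)$, we give a deterministic method that returns a $K$-sparse vector within $\varepsilon$ of the best $k^*$-sparse objective value after $O(\sqrt{\kappa/\delta}\,\log(1/\varepsilon))$ gradients. It needs only restricted strong convexity and smoothness. Earlier guarantees of this kind use order $\kappa\log(1/\varepsilon)$ gradients. The threshold $\kappa k^*$ is exact: for $K\le(1-\delta)\kappa k^*$, every algorithm needs $d^{\Omega(\delta k^*)}$ queries in large dimension $d$.

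## 1 INTRODUCTION

Sparse AUC maximization, like many $\ell_0$-constrained learning problems, is usually solved with a relaxed sparsity budget. Given an objective $F$ and a target sparsity $k^*$, one seeks $\hat w$ such that

$$\|\hat w\|_0\le K,\qquad F(\hat w)\le F(w^*)+\varepsilon, \tag{1}$$

where $w^*$ is the best $k^*$-sparse model. A method is judged by the budget $K$ and the number of iterations it needs. Both depend on $\kappa=L/\alpha$, the ratio of the restricted smoothness and strong convexity constants.

Iterative hard thresholding (IHT) achieves (1) with $K=O(\kappa^2k^*)$ (Jain et al., 2014). Liu and Barber (2020) and Axiotis and Sviridenko (2022) reduced the budget to $O(\kappa k^*)$. All three results use order $\kappa\log(1/\varepsilon)$ gradients, although order $\sqrt\kappa\log(1/\varepsilon)$ suffices without the constraint.

Wang, Liu and Gu (2026) recently proposed ZO-SCHT, a compositional hard-thresholding method for black-box AUC maximization. It tracks an inner function $g(w)$ by a moving average. Since $g(w)$ contains a copy of $w$, the tracker also averages the sparse iterates. Their sparsity condition is $k>(1-\eta\alpha)k^*/(\eta\alpha)^2$, and their Remark 2 admits step sizes $\eta$ up to $1/\alpha$. Long steps therefore need little extra sparsity. However, gradient descent is unstable beyond $\eta=2/L$, and their bound pays for both the long steps and the lag through a tolerance that does not vanish. This suggests a question:

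*Can the lag of the tracker stabilize long thresholding steps, and how much sparsity and speed can be gained in this way?*

Our contributions are as follows.

- We show that a small change to the tracked recursion interpolates between IHT and a Frank–Wolfe-type method. Both ends take order $\kappa\log(1/\varepsilon)$ iterations, while the middle is accelerated (Proposition 1).
- We propose Tracked Hard-Thresholding (THT). It achieves (1) for every $K>\kappa k^*$ at an accelerated rate and with no tolerance term (Theorem 1).
- We prove that the threshold $\kappa k^*$, including its constant, cannot be improved by any algorithm with dimension-free query complexity (Theorem 2).
- We carry the guarantee over to black-box sparse AUC maximization (Corollary 2).

**Table 1: Guarantees of the form (1).** In the second and fourth rows, $K$ exceeds the stated bound by a fixed factor.

| Method | Budget $K$ | Gradients |
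|---|---|---|
| IHT (Jain et al., 2014) | $O(\kappa^2k^*)$ | $O(\kappa\log(1/\varepsilon))$ |
| Optimal thresholding operator (Liu and Barber, 2020) | $>(2\kappa-1)k^*$ | $O(\kappa\log(1/\varepsilon))$ |
| Regularized IHT (Axiotis and Sviridenko, 2022) | $O(\kappa k^*)$ | $O(\kappa\log(1/\varepsilon))$ |
| **THT** | $>\kappa k^*$ | $O(\sqrt\kappa\log(1/\varepsilon))$ |
| **Any algorithm**, large $d$ | $\le(1-\delta)\kappa k^*$ | $d^{\Omega(\delta k^*)}$ |

## 2 RELATED WORK

**AUC Maximization and Compositional Optimization.** Yang et al. (2020) applied hard thresholding to linear AUC maximization. ZO-SCHT combines the tracker of Wang et al. (2017) with the zeroth-order estimator of de Vazelhes et al. (2022). De Vazelhes et al. (2025) removed the system error of zeroth-order hard thresholding, at sparsity of order $\kappa^2k^*$.

**Hard Thresholding.** Liu and Barber (2020) showed that $(2\kappa-1)k^*$ is the limit for thresholded gradient steps of size $1/L$, whichever thresholding operator is used. Our limit on newly admitted coordinates comes from partial hard thresholding (Jain et al., 2017). Our penalty is built from the $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016) and is closely related to the Boolean relaxation of Pilanci et al. (2015). Unbiased sparsification appears in Shalev-Shwartz et al. (2010) and Wangni et al. (2018). Our lower bound hides a set from the oracle, in the manner of Nemhauser and Wolsey (1978).

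**Acceleration.** Khanna and Kyrillidis (2018) analyzed IHT with momentum under a restriction on the condition number. The closest result is that of Zhou et al. (2018), who report a $\sqrt\kappa$ rate at sparsity $O(\kappa k^*)$ for a heavy-ball variant. It concerns quadratic objectives, and it bounds the distance to $w^*$ up to an error governed by $\nabla F(w^*)$, so it does not give (1). Lin and Xiao (2015) accelerate $\ell_1$-regularized least squares. Lan and Zhou (2016) and Garber (2025) obtain fast rates from sparse updates over convex sets. The link between iterate averaging and momentum is well known (Defazio, 2020), and our three-sequence step follows Auslender and Teboulle (2006) and Lan (2012).

## 3 METHOD

### 3.1 Preliminaries and Notations

The norm $\|\cdot\|$ is Euclidean. The operator $\mathcal P_{\mathcal I}$ zeroes the entries outside $\mathcal I\subseteq[d]$, and $\mathcal H_k$ keeps the $k$ entries of largest magnitude. We write $\|u\|_{(s)}=\|\mathcal H_s(u)\|$.

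Throughout, $w^*$ is an arbitrary $k^*$-sparse vector with $\|w^*\|\le\omega$. It need not be a stationary point.

**Definition 1. (Restricted Strong Convexity and Smoothness)** A differentiable $F:\mathbb R^d\to\mathbb R$ is *$(\alpha,L,s)$-regular* if, for all $s$-sparse $w,w'$,

$$\frac\alpha2\|w'-w\|^2\le F(w')-F(w)-\langle\nabla F(w),w'-w\rangle\le\frac L2\|w'-w\|^2. \tag{2}$$

### 3.2 Equivalent Reformulation

Wang, Liu and Gu (2026) write the AUC objective as $F(w)=f(g(w))$. Here $g(w)$ consists of $w$ and the two class means of the score. For linear scores, $g(w)=Mw$ for a matrix $M$. With exact oracles their tracker equals $Mv_t$, where $v_t$ is a moving average of the iterates. Since $M^\top\nabla f(Mv)=\nabla F(v)$, their algorithm without its ball projection reads

$$w_{t+1}=\mathcal H_k\big(w_t-\eta\nabla F(v_t)\big),\qquad v_{t+1}=(1-\beta)v_t+\beta w_{t+1}.$$

If $\mathcal H_k$ is removed, $v_t$ follows the heavy-ball method with step size $\eta\beta$. Stability is thus governed by $\eta\beta$, whereas thresholding sees the full step $\eta$.

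To exploit this, we advance the tracker once more before taking the gradient, and we allow a pull of strength $\lambda\in[0,\alpha]$ towards the query point. With $\hat\nabla F$ denoting a gradient estimate, a *tracked step* is

$$\begin{aligned}
y&=(1-\beta)v+\beta w, & b&=w-\eta\big(\hat\nabla F(y)+\lambda(w-y)\big),\\
w^+&=\text{a thresholding of }b,\qquad & v^+&=(1-\beta)v+\beta w^+.
\end{aligned}\tag{3}$$

**Proposition 1.** *(Proof in Appendix B.1) Let $k\ge16k^*$ and $\theta=\sqrt{k^*/k}$, and let $F$ be $(\alpha,L,kT)$-regular. Run (3) from $w_0=v_0=0$ with exact gradients, $w^+=\mathcal H_k(b)$, $\lambda=\alpha$, $\eta=2\theta/\alpha$ and $\beta=\min\{1,1/(4\theta\kappa)\}$. Then*

$$\min_{0\le t\le T}F(v_t)-F(w^*)\le\big(1-\min\{\beta,\theta\}\big)^T\Big(|F(0)-F(w^*)|+\frac{\omega^2}\eta\Big).$$

The bound halves every $O(1/\theta+\theta\kappa)$ steps. At $k\asymp\kappa^2k^*$ this is the guarantee of IHT. At $k\asymp k^*$ the method takes small Frank–Wolfe-type steps towards very sparse vectors. At $k\asymp\kappa k^*$ the halving time is $O(\sqrt\kappa)$.

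Proposition 1 does not yet solve (1) with a small budget. Its guarantee is for the tracker, whose support can grow by $k$ at every step. We next control this growth.

### 3.3 Relaxed Hard-Thresholding Operator

Define the penalty

$$\Psi(u)=\min\Big\{\sum_{i:\,u_i\ne0}u_i^2\Big(\frac1{p_i}-1\Big)\ :\ p\in[0,1]^d,\ \sum_ip_i\le k^*\Big\}. \tag{4}$$

It is nonnegative and vanishes on $k^*$-sparse vectors. The function $\Psi+\|\cdot\|^2$ is the squared $k^*$-support norm, and it is convex because $u_i^2/p_i$ is jointly convex.

For $\gamma\in[0,1)$, let

$$\mathcal T_\gamma(b)=\arg\min_u\ \|u-b\|^2+\gamma\Psi(u).$$

This is the identity at $\gamma=0$, while at $\gamma=1$ the same objective is minimized by $\mathcal H_{k^*}(b)$. The vector $\mathcal T_\gamma(b)$ vanishes wherever $b$ does. It is a rescaled proximal map of the squared $k^*$-support norm, so it can be computed by sorting (McDonald et al., 2016).

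Let $\mathcal N$ be the $m$ indices outside $\operatorname{supp}(w)$ with the largest $|b_i|$, or all such indices if fewer than $m$ remain. Our operator admits only these new coordinates:

$$\mathcal T_{\gamma,m}(b;w)=\mathcal T_\gamma\big(\mathcal P_{\operatorname{supp}(w)\cup\mathcal N}(b)\big).$$

We use two maps to reduce a tracker $v$ to $K\ge k^*$ coordinates. The first is deterministic:

$$\mathcal G_K(v)=\mathcal H_K\big(\mathcal P_{\operatorname{supp}(v)}(v-\nabla F(v)/L)\big).$$

The second, $\mathcal R_K$, is random and needs no gradient. Let $p$ attain (4) for $v$, and put $p_i'=\min\{1,Kp_i/k^*\}$. Place half-open intervals of lengths $p_i'$ end to end in $[0,K)$. Draw $U$ uniformly from $[0,1)$, and select $i$ if its interval meets $U+\mathbb Z$. At most $K$ indices are selected, and $i$ is selected with probability $p'_i$. The vector $\mathcal R_K(v)$ equals $v_i/p_i'$ on the selected indices and zero elsewhere.

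**Proposition 2.** *(Proof in Appendix B.2)*

*(a) If $m\ge k^*$ and $w^+=\mathcal T_{\gamma,m}(b;w)$, then*

$$2\langle b-w^+,w^*-w^+\rangle+\gamma\Psi(w^+)\le\gamma\|w^+-w^*\|^2+2(1-\gamma)\sqrt{\frac{k^*}m}\,\|w^+-w\|\,\|w^+-w^*\|.$$

*(b) If $F$ is $(\alpha,L,s)$-regular and $v$ is $s$-sparse, then both $F(\mathcal G_K(v))$ and $\mathbb EF(\mathcal R_K(v))$ are at most*

$$F(v)+\frac{Lk^*}{2K}\Psi(v).$$

Part (b) explains the threshold. The penalty $\frac\lambda2\Psi$ pays for the final rounding when $\lambda\ge Lk^*/K$. Strong convexity absorbs its concavity when $\lambda\le\alpha$. These requirements are compatible exactly when $K\ge\kappa k^*$.

### 3.4 Algorithm

THT runs tracked steps in epochs of length $T$. Each epoch starts from a $k^*$-sparse point and admits $m$ coordinates per step, so the support does not accumulate across epochs. Set

$$\lambda=\frac{Lk^*}K,\qquad m=8Tk^*,\qquad c_t=4L\Big(2-\frac tT\Big),\qquad \beta_t=\frac2{t+1},\qquad \eta_t=\frac t{c_{t-1}+\lambda t}.$$

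**Algorithm 1: Tracked Hard-Thresholding**

**Input:** $L$, $k^*$, budget $K$, epoch length $T$, number of epochs $J$.

1. Set $x_0\leftarrow0$.
2. For $j=1,\dots,J$:
   - Set $w_0\leftarrow x_{j-1}$ and $v_0\leftarrow x_{j-1}$.
   - For $t=1,\dots,T$:
     - $y_t\leftarrow(1-\beta_t)v_{t-1}+\beta_tw_{t-1}$
     - $b_t\leftarrow w_{t-1}-\eta_t\big(\hat\nabla F(y_t)+\lambda(w_{t-1}-y_t)\big)$
     - $w_t\leftarrow\mathcal T_{\lambda\eta_t,\,m}(b_t;w_{t-1})$
     - $v_t\leftarrow(1-\beta_t)v_{t-1}+\beta_tw_t$
   - Set $v^{(j)}\leftarrow v_T$ and $x_j\leftarrow\mathcal H_{k^*}(\bar y)$, where $\bar y=\sum_tty_t\big/\sum_tt$.

**Output with exact gradients:** the vector $\hat w$ with the smallest objective value among $\mathcal G_K(v^{(1)}),\dots,\mathcal G_K(v^{(J)})$.

**Output with estimated gradients:** $\hat w=\mathcal R_K(v^{(j)})$, where $j$ is drawn with probability proportional to $4^j$.

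## 4 CONVERGENCE ANALYSIS

### 4.1 Basic assumptions

Write $\delta=1-\kappa k^*/K$, so that $\alpha-\lambda=\delta\alpha$.

**Assumption 1.** $F$ is $(\alpha,L,s)$-regular with $s=(8T^2+1)k^*$.

**Assumption 2.** In epoch $j$, conditionally on the past, the error $e_t=\hat\nabla F(y_t)-\nabla F(y_t)$ has mean zero and satisfies

$$\mathbb E\|e_t\|_{(s)}^2\le\sigma_j^2+\frac{\delta\alpha L}{2T}\|y_t-w^*\|^2.$$

Exact gradients satisfy Assumption 2 with $\sigma_j=0$.

### 4.2 Main Theorem

**Theorem 1.** *(Proof in Appendix C.1) Algorithm 1 queries only $s$-sparse points and returns a $K$-sparse vector. Under Assumption 1, the following hold.*

*(a) If $K>\kappa k^*$, $T=\lceil23\sqrt{\kappa/\delta}\,\rceil$ and the gradients are exact, then*

$$F(\hat w)\le F(w^*)+4^{-J}\alpha\omega^2.$$

*(b) For the same $K$ and $T$, with estimated gradients satisfying Assumption 2,*

$$\mathbb EF(\hat w)\le F(w^*)+4^{-J}\alpha\omega^2+\frac T{2L}\sum_{j=1}^J4^{j-J}\sigma_j^2.$$

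*(c) If $K=\kappa k^*$, $J=1$ and the gradients are exact, then for any $T\ge1$,*

$$F(\hat w)\le F(w^*)+\frac{8L\omega^2}{T^2}.$$

Taking $J=\lceil\log_4(\alpha\omega^2/\varepsilon)\rceil$ in part (a) gives the complexity bound.

**Corollary 1.** *Let $K>\kappa k^*$ and $\varepsilon\le\alpha\omega^2/2$. Under Assumption 1, whose level is $s=O(\kappa k^*/\delta)$, THT achieves (1) deterministically with*

$$O\Big(\sqrt{\frac\kappa\delta}\,\log\frac{\alpha\omega^2}\varepsilon\Big)$$

*gradient and function evaluations.*

**Remark 1.** For fixed $\delta$ this rate is optimal. When $\kappa$ exceeds a constant, deterministic first-order methods need $\Omega(\sqrt\kappa\log(\alpha\omega^2/\varepsilon))$ gradients on unconstrained problems of sufficiently large dimension (Nemirovski and Yudin, 1983). Place such a problem on the first $k^*$ coordinates and $\frac\alpha2\|\cdot\|^2$ on the others. Once $k^*$ is large, this gives the same lower bound for (1), whatever $K$ is.

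**Remark 2.** Our $\kappa$ is measured at the level $s=O(K/\delta)$, whereas Liu and Barber (2020) measure it at level $K$. The improvement from $2\kappa-1$ to $\kappa$ in Table 1 therefore concerns objectives whose constants hold at the larger level. These include all strongly convex smooth functions.

### 4.3 Lower Bound

Below the threshold, even global regularity and dense queries do not help.

**Theorem 2.** *(Proof in Appendix C.2) Let $\kappa>1$, $\delta\in(0,1)$, $K\le(1-\delta)\kappa k^*$ and $d\ge200\kappa k^*/\delta^2$. Consider a randomized algorithm that makes at most $n$ value-and-gradient queries at arbitrary points and returns a $K$-sparse $\hat w$. Suppose that*

$$\mathbb EF(\hat w)\le F(w^*)+\frac{\delta\alpha\omega^2}8$$

*for every $\alpha$-strongly convex, $L$-smooth $F$ on $\mathbb R^d$ and every $k^*$-sparse $w^*$ with $\|w^*\|\le\omega$. Then*

$$n+1\ge\frac\delta{8\kappa}\left(\frac{\delta^2d}{200\,\kappa k^*}\right)^{\lfloor\delta k^*/8\rfloor+1}.$$

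Together, Theorems 1 and 2 give an exact criterion for strongly convex smooth functions. Every accuracy in (1) is attainable with a number of queries independent of $d$ **if and only if $K\ge\kappa k^*$**.

## 5 BLACK-BOX SPARSE AUC MAXIMIZATION

Let $z=(x,x')$ be a uniformly drawn pair of a positive and a negative example. The square-loss AUC objective is

$$F(w)=\mathbb E\,\ell(w;z),\qquad \ell(w;z)=\big(1-h(w;x)+h(w;x')\big)^2.$$

Only values of the score $h$ are available. In epoch $j$, we average $q_j$ independent copies of the estimator of Akhavan et al. (2022),

$$\frac d{2\mu}\big(\ell(y+\mu\zeta;z)-\ell(y-\mu\zeta;z)\big)\operatorname{sign}(\zeta), \tag{5}$$

where $\zeta$ is uniform on the unit $\ell_1$-sphere. Each copy costs four score evaluations.

**Corollary 2.** *(Proof in Appendix C.3) Let $d\ge2$ and $\varepsilon\le\alpha\omega^2/2$, and take $K$ and $T$ as in Theorem 1(a). Suppose that (2) holds whenever $\|w-w'\|_0\le2s$, that each $\nabla\ell(\cdot;z)$ is $\bar L$-Lipschitz, and that $\mathbb E\|\nabla\ell(w^*;z)\|^2\le G^2$. For suitable $\mu$ and $q_j$, THT returns a $K$-sparse $\hat w$ with $\mathbb EF(\hat w)\le F(w^*)+\varepsilon$. It uses $O(\sqrt\kappa\log(\alpha\omega^2/\varepsilon))$ iterations and*

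$$O\left(\kappa k^*\log d\left[\frac{G^2}{\alpha\varepsilon}+\frac{\bar L^2}{\alpha^2}\log\frac{\alpha\omega^2}\varepsilon\right]\right)$$

*score evaluations, with constants depending only on $\delta$.*

Unlike the bound for ZO-SCHT, this guarantee has no residual tolerance, even when $\nabla F(w^*)\ne0$. We do not claim that its count of score evaluations is optimal.

## 6 CONCLUSION

The copy of the model inside a compositional tracker separates the step size that governs stability from the one that governs thresholding. Using this separation, we obtained the accelerated rate for every sparsity budget a fixed factor above $\kappa k^*$, and we showed that no dimension-free method exists below $\kappa k^*$.

The results are theoretical, and the numerical constants in $T$ and $s$ have not been optimized. They concern the modified step (3), so they do not show that ZO-SCHT itself is accelerated. Whether the factor $\delta^{-1/2}$ is needed near the threshold remains open.

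# Supplementary Materials

## A Auxiliary Lemmas

**Lemma A.1** (Liu and Barber, 2020; see also de Vazelhes et al., 2025, Lemma 3.2)**.** *If $k\ge k^*$ and $w^+=\mathcal H_k(b)$, then*

$$2\langle b-w^+,w^*-w^+\rangle\le\sqrt{k^*/k}\,\|w^+-w^*\|^2.$$

**Lemma A.2** (Nemirovski's inequality; Dümbgen et al., 2010)**.** *There is an absolute constant $C$ such that independent centered random vectors $X_i\in\mathbb R^d$, $d\ge2$, satisfy*

$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le C\log d\sum_i\mathbb E\|X_i\|_\infty^2.$$

**Lemma A.3** (One tracked step)**.** *Let $F$ be $(\alpha,L,s)$-regular. Consider (3) with $\beta\in(0,1]$, $\eta>0$, $\lambda\in[0,\alpha]$ and any vector $w^+$, and suppose that $v,y,v^+$ are $s$-sparse. Put*

$$e=\hat\nabla F(y)-\nabla F(y),\qquad \rho=1-\eta\lambda,\qquad X=2\langle b-w^+,w^*-w^+\rangle.$$

*Then*

$$\begin{aligned}
F(v^+)+\frac\lambda2\beta(1-\beta)\|w^+-v\|^2\le{}&(1-\beta)F(v)+\beta F(w^*)-\frac{\beta(\alpha-\lambda)}2\|y-w^*\|^2+\beta\langle e,w^*-w^+\rangle\\
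&+\frac\beta{2\eta}\Big[\rho\|w-w^*\|^2-\|w^+-w^*\|^2+X-(\rho-L\eta\beta)\|w^+-w\|^2\Big].
\end{aligned}$$

*Proof.* Let $\phi(u)=F(y)+\langle\nabla F(y),u-y\rangle+\frac\lambda2\|u-y\|^2$. Since $v^+-y=\beta(w^+-w)$, inequality (2) gives

$$F(v^+)\le\phi(v^+)+\frac{L\beta^2}2\|w^+-w\|^2,\qquad \phi(v)\le F(v),\qquad \phi(w^*)\le F(w^*)-\frac{\alpha-\lambda}2\|y-w^*\|^2.$$

Because $\phi$ is quadratic with Hessian $\lambda I$,

$$\phi(v^+)+\frac\lambda2\beta(1-\beta)\|w^+-v\|^2=(1-\beta)\phi(v)+\beta\phi(w^+).$$

The function $\phi(u)+\langle e,u\rangle+\frac\rho{2\eta}\|u-w\|^2$ has Hessian $I/\eta$ and minimizer $b$. It therefore equals $\frac1{2\eta}\|u-b\|^2$ up to a constant. We also have $\|w^+-b\|^2-\|w^*-b\|^2=X-\|w^+-w^*\|^2$. Evaluating the function at $w^+$ and $w^*$ gives

$$\phi(w^+)=\phi(w^*)+\langle e,w^*-w^+\rangle+\frac1{2\eta}\Big[\rho\|w-w^*\|^2-\rho\|w^+-w\|^2+X-\|w^+-w^*\|^2\Big].$$

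Combining the three displays proves the lemma. □

## B Proofs of Section 3

### B.1 Proof of Proposition 1

All points involved are $kT$-sparse. Write $\Delta_t=F(v_t)-F(w^*)$ and $D_t=\|w_t-w^*\|^2$. We may assume that $\Delta_t\ge0$ for all $t\le T$, since otherwise the claim holds.

Here $\rho=1-2\theta\ge\frac12\ge L\eta\beta$. Lemmas A.1 and A.3 give

$$\Delta_t+\frac{\beta(1-\theta)}{2\eta}D_t\le(1-\beta)\Delta_{t-1}+\frac{\beta(1-2\theta)}{2\eta}D_{t-1}.$$

Since $1-2\theta\le(1-\theta)^2$, the quantity on the left contracts by the factor $1-\min\{\beta,\theta\}$ at every step. Its initial value is at most $|\Delta_0|+\omega^2/\eta$. □

### B.2 Proof of Proposition 2

**Part (a).** Let $\mathcal C=\operatorname{supp}(w)\cup\mathcal N$ and $b'=\mathcal P_{\mathcal C}(b)$. The function $\|u-b'\|^2+\gamma\Psi(u)$ remains convex after subtracting $(1-\gamma)\|u\|^2$. Its minimizer $w^+$ is supported in $\mathcal C$. Hence every $k^*$-sparse $\tilde w$ satisfies

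$$\|\tilde w-b'\|^2\ge\|w^+-b'\|^2+\gamma\Psi(w^+)+(1-\gamma)\|w^+-\tilde w\|^2.$$

If $\tilde w$ is also supported in $\mathcal C$, expanding the squares gives

$$2\langle b-w^+,\tilde w-w^+\rangle+\gamma\Psi(w^+)\le\gamma\|w^+-\tilde w\|^2. \tag{6}$$

Let $\mathcal A=\operatorname{supp}(w^*)\setminus\mathcal C$. If $\mathcal A$ is empty, take $\tilde w=w^*$ and the claim follows. Otherwise $|\mathcal N|=m$, and

$$|\mathcal N\setminus\operatorname{supp}(w^*)|\ge m-k^*+|\mathcal A|\ge\frac m{k^*}|\mathcal A|.$$

Let $\mathcal A'$ consist of the $|\mathcal A|$ indices of $\mathcal N\setminus\operatorname{supp}(w^*)$ where $|w_i^+|$ is smallest. Since $w$ vanishes on $\mathcal N$,

$$\|\mathcal P_{\mathcal A'}(w^+)\|^2\le\frac{k^*}m\|\mathcal P_{\mathcal N}(w^+)\|^2\le\frac{k^*}m\|w^+-w\|^2.$$

Form $\tilde w$ from $w^*$ by moving its entries on $\mathcal A$ to $\mathcal A'$ and giving them the signs of $b$ there (either sign where $b_i=0$). Then $\tilde w$ is $k^*$-sparse, it is supported in $\mathcal C$, and $\|\tilde w\|=\|w^*\|$. Every $|b_i|$ on $\mathcal N$ is at least every $|b_i|$ on $\mathcal A$, so $\langle b,\tilde w\rangle\ge\langle b,w^*\rangle$.

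Put $\xi=\langle w^+,\tilde w-w^*\rangle$. Because $w^+$ vanishes on $\mathcal A$,

$$|\xi|\le\|\mathcal P_{\mathcal A'}(w^+)\|\,\|\mathcal P_{\mathcal A}(w^*)\|\le\sqrt{\frac{k^*}m}\,\|w^+-w\|\,\|w^+-w^*\|.$$

The properties of $\tilde w$ also give

$$\langle b-w^+,w^*-w^+\rangle\le\langle b-w^+,\tilde w-w^+\rangle+\xi,\qquad \|w^+-\tilde w\|^2=\|w^+-w^*\|^2-2\xi.$$

By (6), the left side of the claim is at most $\gamma\|w^+-w^*\|^2+2(1-\gamma)\xi$. This proves (a).

**Part (b).** By construction, $\mathbb E\mathcal R_K(v)=v$. Since $K\ge k^*$, we have $1/p_i'-1\le\frac{k^*}K(1/p_i-1)$. Therefore

$$\mathbb E\|\mathcal R_K(v)-v\|^2=\sum_{i:\,v_i\ne0}v_i^2\Big(\frac1{p_i'}-1\Big)\le\frac{k^*}K\Psi(v).$$

For $u$ supported in $\operatorname{supp}(v)$, inequality (2) bounds $F(u)$ by the quadratic

$$F(v)+\langle\nabla F(v),u-v\rangle+\frac L2\|u-v\|^2.$$

At $u=\mathcal R_K(v)$, this quadratic has expectation at most $F(v)+\frac{Lk^*}{2K}\Psi(v)$. The vector $\mathcal G_K(v)$ minimizes the quadratic over all $K$-sparse vectors supported in $\operatorname{supp}(v)$, so it obeys the same bound. □

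## C Proofs of Sections 4 and 5

### C.1 Proof of Theorem 1

**Sparsity.** An epoch starts with at most $k^*$ nonzero coordinates and admits at most $m$ per step. All of its vectors $w_t,v_t,y_t$ are therefore supported in one set of size at most $k^*+mT=s$. The same holds for the rounded trackers, which are also $K$-sparse.

Inequality (2) implies that $\nabla F$ grows at most linearly on $s$-sparse vectors. By induction the iterates are square-integrable, so the expectations below are finite.

**One step.** Fix an epoch $j$ and write

$$\Phi=F+\frac\lambda2\Psi-F(w^*),\qquad \nu=\delta\alpha,\qquad D_t=\|w_t-w^*\|^2,\qquad M_t=\|w_t-w_{t-1}\|^2.$$

Let $X_t=2\langle b_t-w_t,w^*-w_t\rangle$. Convexity of $\Psi+\|\cdot\|^2$ gives

$$\Psi(v_t)\le(1-\beta_t)\Psi(v_{t-1})+\beta_t\Psi(w_t)+\beta_t(1-\beta_t)\|w_t-v_{t-1}\|^2.$$

Add $\lambda/2$ times this inequality to Lemma A.3, and multiply by $t(t+1)$. The parameters satisfy

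$$\frac t{\eta_t}=c_{t-1}+\lambda t,\qquad \frac t{\eta_t}(1-\lambda\eta_t)=c_{t-1},\qquad t\beta_t\le2.$$

We obtain

$$\begin{aligned}
t(t+1)\Phi(v_t)\le{}&(t-1)t\,\Phi(v_{t-1})-\nu t\|y_t-w^*\|^2+2t\langle e_t,w^*-w_t\rangle\\
&+c_{t-1}D_{t-1}-(c_{t-1}+\lambda t)D_t-(c_{t-1}-2L)M_t+\frac t{\eta_t}X_t+\lambda t\,\Psi(w_t).
\end{aligned}\tag{7}$$

Apply Proposition 2(a) with $\gamma=\lambda\eta_t<1$ and $k^*/m=1/(8T)$:

$$\frac t{\eta_t}X_t+\lambda t\,\Psi(w_t)\le\lambda tD_t+2c_{t-1}\sqrt{\frac{M_tD_t}{8T}}\le\lambda tD_t+\frac{c_{t-1}}4M_t+\frac{c_{t-1}}{2T}D_t.$$

Since $4L\le c_{t-1}\le8L$, we have $c_{t-1}/(2T)\le c_{t-1}-c_t$ and $\frac34c_{t-1}-2L\ge L$. The second line of (7) is thus at most

$$c_{t-1}D_{t-1}-c_tD_t-LM_t.$$

For the noise term, $\mathbb E\langle e_t,w^*-w_{t-1}\rangle=0$. The vector $w_{t-1}-w_t$ is $s$-sparse, so

$$2t\langle e_t,w_{t-1}-w_t\rangle\le\frac{t^2}L\|e_t\|_{(s)}^2+LM_t.$$

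This bound holds pointwise, so it is unaffected by the dependence of $\operatorname{supp}(w_t)$ on $e_t$. Using Assumption 2 and $t\le T$, we arrive at

$$\mathbb E\Big[t(t+1)\Phi(v_t)+c_tD_t+\frac{\nu t}2\|y_t-w^*\|^2\Big]\le\mathbb E\big[(t-1)t\,\Phi(v_{t-1})+c_{t-1}D_{t-1}\big]+\frac{tT}L\sigma_j^2.$$

**One epoch.** Sum over $t=1,\dots,T$ and divide by $T(T+1)$. By $c_0=8L$ and Jensen's inequality,

$$\mathbb E\Phi(v^{(j)})+\frac\nu4\mathbb E\|\bar y-w^*\|^2\le\frac{8L}{T^2}\mathbb E\|x_{j-1}-w^*\|^2+\frac T{2L}\sigma_j^2. \tag{8}$$

With $\nu=0$, $j=1$ and $\sigma_1=0$, inequality (8) and Proposition 2(b) prove part (c).

**Restarts.** Now let $\nu>0$ and $R_j=\mathbb E\|x_j-w^*\|^2$. The point $x_j$ is a nearest $k^*$-sparse vector to $\bar y$, so $\|x_j-w^*\|\le2\|\bar y-w^*\|$. Our choice of $T$ satisfies $T^2\ge512L/\nu$. Hence (8) gives

$$\mathbb E\Phi(v^{(j)})+\frac\nu{16}R_j\le\frac\nu{64}R_{j-1}+\frac T{2L}\sigma_j^2.$$

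Multiply by $4^j$ and sum over $j$. The terms $R_j$ telescope, whatever the signs of the values $\Phi(v^{(j)})$. Since $R_0\le\omega^2$ and $\sum_j4^j\ge4^J$,

$$\frac{\sum_j4^j\,\mathbb E\Phi(v^{(j)})}{\sum_j4^j}\le4^{-J}\alpha\omega^2+\frac T{2L}\sum_{j=1}^J4^{j-J}\sigma_j^2.$$

By Proposition 2(b) and $\lambda=Lk^*/K$, the left side bounds $\mathbb EF(\hat w)-F(w^*)$ for the random output. This proves (b). With exact gradients it also bounds the gap of the best candidate $\mathcal G_K(v^{(j)})$, which proves (a). □

### C.2 Proof of Theorem 2

After rescaling, we may assume $\alpha=1$, $L=\kappa$ and $\omega^2=k^*$. Put

$$a=\lfloor\delta k^*/8\rfloor,\qquad N=\lceil8\kappa k^*/\delta\rceil\le9\kappa k^*/\delta\le d.$$

Let $\mathbf 1_S$ denote the indicator vector of a set $S\subseteq[d]$ with $|S|=k^*$. Define the convex sets

$$P_0=[0,k^*/N]^d+\Big\{u\in[0,1]^d:\sum_iu_i\le a\Big\},\qquad P_S=\operatorname{conv}\big(P_0\cup\{\mathbf 1_S\}\big),$$

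and the functions

$$F_S(w)=\frac12\|w\|^2-\sum_iw_i+\frac{\kappa-1}2\operatorname{dist}(w,P_S)^2.$$

Define $F_0$ in the same way from $P_0$. Half the squared distance to a closed convex set is convex and $1$-smooth. All these functions are therefore $1$-strongly convex and $\kappa$-smooth. Moreover, $F_S(\mathbf 1_S)=-k^*/2$.

**No $K$-sparse vector is good for $F_0$.** Let $w$ have support $\mathcal J$ with $|\mathcal J|\le K$, and let $p$ be its projection onto $P_0$. Apply $x^2\ge2x/\kappa-1/\kappa^2$ to $x=w_i-p_i$ for each $i\in\mathcal J$. Since $p\ge0$,

$$F_0(w)\ge\sum_{i\in\mathcal J}\Big(\frac{w_i^2}2-\frac{w_i}\kappa-\frac{\kappa-1}{2\kappa^2}-p_i\Big)\ge-\frac K{2\kappa}-\frac{Kk^*}N-a\ge-\frac{k^*}2+\frac{\delta k^*}4. \tag{9}$$

**A query rarely distinguishes $F_S$ from $F_0$.** For any $w\in\mathbb R^d$, let $p$ be its projection onto $P_0$, and put $r=w-p$. Let $I=I(w)$ index the $N$ largest entries of $r$ by value, with ties broken in a fixed way.

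Suppose that $|S\cap I|\le a$. Then the vector

$$u=\frac{|S\setminus I|}N\mathbf 1_I+\mathbf 1_{S\cap I}$$

belongs to $P_0$, and $\langle r,\mathbf 1_S\rangle\le\langle r,u\rangle\le\langle r,p\rangle$. Thus $\langle r,u'-p\rangle\le0$ for every $u'\in P_S$, so $p$ is also the projection of $w$ onto $P_S$. Consequently $F_S$ and $F_0$ have the same value and gradient at $w$.

For fixed $w$ and uniformly random $S$,

$$\Pr\big(|S\cap I(w)|>a\big)\le\binom{k^*}{a+1}\Big(\frac Nd\Big)^{a+1}\le\Big(\frac{8eN}{\delta d}\Big)^{a+1}\le\Big(\frac{200\kappa k^*}{\delta^2d}\Big)^{a+1}=:\pi.$$

**Conclusion.** Suppose that $(n+1)\pi\le\delta/(8\kappa)$. Fix the algorithm's random seed and run it on $F_0$. Its queries and its output are at most $n+1$ points that do not depend on $S$.

With probability at least $1-\delta/(8\kappa)\ge7/8$ over $S$, the values and gradients of $F_S$ and $F_0$ agree at all these points. The run on $F_S$ is then identical, and by (9) its gap to $F_S(\mathbf 1_S)$ is at least $\delta k^*/4$.

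On the remaining event the gap is at least $-\kappa k^*/2$, because $F_S(w)\ge-K/2$ for every $K$-sparse $w$. Averaging over $S$ and the seed,

$$\mathbb E\big[F_S(\hat w)-F_S(\mathbf 1_S)\big]\ge\frac78\cdot\frac{\delta k^*}4-\frac\delta{8\kappa}\cdot\frac{\kappa k^*}2>\frac{\delta k^*}8.$$

This contradicts the assumed guarantee for some $S$. Hence $n+1>\delta/(8\kappa\pi)$. □

### C.3 Proof of Corollary 2

Let $F_\mu(w)=\mathbb EF(w+\mu U)$, with $U$ uniform in the unit $\ell_1$-ball. By the divergence theorem, the estimator (5) has mean $\nabla F_\mu(y)$ (Akhavan et al., 2022). Averaging (2) over the shifts $\mu U$ shows that $F_\mu$ is $(\alpha,L,s)$-regular.

Choose $\mu=\sqrt{\alpha\varepsilon}/(d\bar L)$. Since $\mathbb EU=0$, $\bar L\ge\alpha$ and $d\ge2$,

$$|F_\mu-F|\le\bar L\mu^2/2\le\varepsilon/8.$$

The $\ell_\infty$-norm of (5) is at most $d\,|\langle\nabla\ell(y;z),\zeta\rangle|+d\bar L\mu/2$. Because $\mathbb E\zeta\zeta^\top=\frac2{d(d+1)}I$, the second moment of this norm is at most

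$$4\,\mathbb E\|\nabla\ell(y;z)\|^2+\alpha\varepsilon\le8G^2+8\bar L^2\|y-w^*\|^2+\alpha\varepsilon.$$

By Lemma A.2 and $\|e\|_{(s)}^2\le s\|e\|_\infty^2$, there is an absolute constant $C_1$ such that, conditionally on the past,

$$\mathbb E\|e_t\|_{(s)}^2\le\frac{C_1s\log d}{q_j}\big(G^2+\alpha\varepsilon+\bar L^2\|y_t-w^*\|^2\big).$$

Take $J=\lceil\log_4(2\alpha\omega^2/\varepsilon)\rceil$ and

$$q_j=\left\lceil\frac{4C_1sT\log d}L\left(\frac{\bar L^2}{\delta\alpha}+2^{j-J}\,\frac{G^2+\alpha\varepsilon}\varepsilon\right)\right\rceil.$$

Then Assumption 2 holds for $F_\mu$, with $\frac T{2L}\sigma_j^2\le2^{J-j}\varepsilon/8$. Theorem 1(b) gives

$$\mathbb EF_\mu(\hat w)-F_\mu(w^*)\le\frac\varepsilon2+\frac\varepsilon8\sum_{j=1}^J2^{j-J}\le\frac{3\varepsilon}4.$$

Passing from $F_\mu$ back to $F$ costs at most $\varepsilon/4$.

The method performs $JT$ iterations and $4T\sum_jq_j$ score evaluations. For fixed $\delta$ we have $T^2/L=O(1/\alpha)$ and $T\le s=O(\kappa k^*)$, which gives the stated bounds. □
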